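\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\uset}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf Near-Tight Worst-Case Rates for Generalized Alternating Projections onto Subspaces, for Every Coupling Graph and Sweep Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two subspaces with condition number $\kappa$, over-relaxation lowers the iteration count of alternating projections from order $\kappa$ to order $\sqrt\kappa$. We determine how much of this gain remains for $m$ subspaces that are visited once per sweep, in a fixed order, with constant relaxation parameters in $(0,2]$. A graph specifies which normal spaces may be non-orthogonal, so the setting includes successive over-relaxation (SOR) for positive definite matrices with any sparsity pattern and ordering. For a cycle of the graph, subtract the number of descending steps from the number of ascending steps and divide by the squared length. Let $\Gamma$ be the largest such ratio. We show that, with optimal parameters, the worst-case number of sweeps per digit is $\sqrt\kappa+\Gamma\kappa$, up to absolute constants and a factor $\log^3(4m)$ in the second term. Young's consistent orderings are the case $\Gamma=0$. For triangle-free planar graphs whose shortest odd cycle has length $g$, the best order gives $\sqrt\kappa+\kappa/g^2$, up to absolute constants.
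\end{abstract}

\section{Introduction}

Relaxed projections are among the oldest tools for solving linear systems and feasibility problems. Applied in sequence, they form the generalized alternating projections method (GAP). For subspaces, this method contains the relaxed Kaczmarz method and successive over-relaxation (SOR).

The case of two subspaces is well understood. Following~\cite{BBNPW}, F\"alt and Giselsson~\cite{FG17} optimized all parameters of GAP. They obtained the relaxation $2/(1+\sin\theta_F)$ and the rate $(1-\sin\theta_F)/(1+\sin\theta_F)$, where $\theta_F$ is the Friedrichs angle. In terms of the condition number $\kappa$, the iteration count drops from order $\kappa$ to order $\sqrt\kappa$. Local versions for two manifolds and for certain pairs of convex sets are found in~\cite{FG23}, and a counterpart for two-block gradient descent in~\cite{PY}.

With more than two subspaces, the order of the projections matters, and the classical results describe two extremes. Young~\cite{Young} proved the square-root gain for \emph{consistently ordered} matrices, which requires a bipartite sparsity graph. For arbitrary positive definite matrices of size $m$, Oswald~\cite{Oswald} showed that optimally relaxed SOR needs order $\kappa\log m$ sweeps in the worst case. Results in between use sign conditions on the entries~\cite{Kahan,Varga}. More recent work treats reordering~\cite{OZ} and tight bounds for the classical Kaczmarz method~\cite{YD}. We know of no result that gives the attainable rate for a general sparsity pattern and order.

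In this paper, we give such a result. Number the subspaces in the order in which they are visited, and let the graph $G$ contain the pairs whose normal spaces may be non-orthogonal. Define
\[
\Gamma=\max_{\text{cycles of }G}\frac{|\text{ascending steps}-\text{descending steps}|}{(\text{length})^2}.
\]
Let $N_G(\kappa)$ measure the worst-case number of sweeps per digit when the parameters are constant, the relaxations lie in $(0,2]$, and all of them are tuned to the individual problem. For every $G$ with at least one edge, we prove that
\begin{equation}\label{eq:law}
c\,\big(\sqrt\kappa+\Gamma\kappa\big)\;\le\;N_G(\kappa)\;\le\;C\,\big(\sqrt\kappa+\Gamma\kappa\log^3(4m)\big),
\end{equation}
with absolute constants $c,C>0$. A single common relaxation parameter achieves the upper bound, and the hard problems live on one edge or one cycle of $G$. Up to the logarithmic factor, unbalanced cycles are therefore the only obstacle to acceleration, and the square-root gain lasts until $\kappa$ reaches $\Gamma^{-2}$.

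We also remove the logarithm for orders that come from circular colorings. For such orders and linearly independent normal spaces, we show that the two-subspace formula itself holds, up to an explicit error. Finally, we show that time-varying relaxations in $[1,2]$ cannot restore the order $\sqrt\kappa$ when $\Gamma>0$.

Our subject is what relaxation alone can achieve. Polynomial acceleration, see e.g.~\cite{ZC}, is a different mechanism. Sweeps that visit a subspace several times, and orders that change between sweeps, are not covered.

The main step in the proof is a Lipschitz bound for the largest eigenvalue of a matrix whose two triangular parts are multiplied by opposite phases. This resembles the dependence of spectral edges on a magnetic field~\cite{Bellissard,Nenciu,Cornean}, and we borrow from~\cite{Nenciu} the idea of iterating an approximate midpoint inequality over dyadic scales. To carry this out on an arbitrary graph, we localize eigenvectors with Chebyshev polynomials, as in the analysis of the Lanczos method~\cite{KW}. The use of numerical ranges for SOR is classical, see~\cite{Eiermann}.

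\section{Preliminaries}

Real spaces are complexified when needed, and inner products are conjugate-linear in the first argument. Norms are Euclidean or spectral, and $\log$ is the natural logarithm.

Let $\uset_1,\dots,\uset_m$ be subspaces of $\R^n$, not all equal to $\R^n$, and let $Q_j$ be the orthogonal projection onto the \emph{normal space} $\uset_j^\perp$. Our iterations fix the intersection of the subspaces pointwise and preserve its orthogonal complement. We restrict to this complement, and so assume throughout that $\bigcap_j\uset_j=\{0\}$.

\begin{defin}
Let $G$ be a graph on $\{1,\dots,m\}$. The subspaces are \emph{$G$-coupled} if $Q_jQ_k=0$ for all distinct, non-adjacent $j,k$. Their \emph{condition number} is $\kappa=\Lambda/\lambda$, where $\lambda>0$ and $\Lambda\ge1$ are the smallest and largest eigenvalues of $\sum_jQ_j$.
\end{defin}

Two lines in the plane at angle $\theta_F$ have $\lambda=1-\cos\theta_F$ and $\Lambda=1+\cos\theta_F$.

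\begin{defin}
The \emph{imbalance} of a closed walk $v_0,v_1,\dots,v_\ell=v_0$ in $G$ is $\tau=\sum_{r=0}^{\ell-1}\sgn(v_{r+1}-v_r)$. We define
\[
\Gamma=\max\frac{|\tau|}{\ell^2},\qquad \eta=\max\frac{|\tau|}{\ell},
\]
with maxima over the simple cycles of $G$. For a forest, $\Gamma=\eta=0$.
\end{defin}

A closed walk decomposes into simple cycles and edges traversed back and forth. Hence every closed walk satisfies $|\tau|\le\Gamma\ell^2$ and $|\tau|\le\eta\ell$. In particular, $\Gamma$ can be computed in polynomial time by dynamic programming over walks of length at most $m$. Since $|\tau|\le\ell-2$, we have $\Gamma\le1/8$.

\begin{fact}\label{fct:potential}
Let $\eta'\ge0$. If every closed walk in a subgraph satisfies $|\tau|\le\eta'\ell$, then there are real numbers $h_j$ such that
\begin{equation}\label{eq:potential}
|\sgn(j-k)-h_j+h_k|\le\eta'\quad\text{on all edges $\{j,k\}$ of the subgraph.}
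\end{equation}
\end{fact}
\begin{pf}
Give the arc from $k$ to $j$ the length $\eta'+\sgn(j-k)$. No closed walk has negative length, so the distances $h_j$ from a root in each component are finite. The triangle inequalities for the two arcs of an edge give~\eqref{eq:potential}.
\end{pf}

The case $\eta'=0$ shows that $\Gamma=0$ is the same as consistent ordering in the sense of~\cite{Young}.

\begin{fact}\label{fct:bernstein}
{\normalfont(Bernstein's inequality~\cite[Ch.~11]{Boas})} If $F(s)=\sum_rc_re^{i\omega_rs}$ is a finite sum with $\omega_r\in[-\eta',\eta']$, then $\sup_\R|F'|\le\eta'\sup_\R|F|$.
\end{fact}

\begin{fact}\label{fct:cp}
{\normalfont\cite{CP}} If $f$ is holomorphic near the numerical range $\{\ip{u}{Xu}:\norm u=1\}$ of a matrix $X$, and $|f|\le\rho$ on that set, then $\norm{f(X)}\le(1+\sqrt2)\rho$.
\end{fact}

\section{Worst-case rates for GAP}

The GAP iteration is $x^{k+1}=Sx^k$, where
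\begin{equation}\label{eq:gap}
S=(1-\alpha)I+\alpha T,\qquad T=(I-\alpha_mQ_m)\cdots(I-\alpha_1Q_1).
\end{equation}
We allow all $\alpha>0$ and $\alpha_1,\dots,\alpha_m\in(0,2]$. The asymptotic rate $\gamma(S)$ is the spectral radius of $S$.

\begin{defin}
For $\kappa\ge1$, let
\[
N_G(\kappa)=\sup\;\inf\;\frac1{1-\gamma(S)}.
\]
The supremum is over all $G$-coupled subspaces, in any dimension, with condition number at most $\kappa$. The infimum is over all parameters with $\gamma(S)<1$.
\end{defin}

We first express a sweep in terms of its steps. Define $V:\bigoplus_j\uset_j^\perp\to\R^n$ by $Vd=\sum_jd_j$. Then $VV^*=\sum_jQ_j$, so the nonzero eigenvalues of $A=V^*V$ lie in $[\lambda,\Lambda]$. Write
\[
A=I-L-L^*,\qquad K=i(L-L^*),\qquad E=\operatorname{diag}(2/\alpha_j-1),
\]
with $L$ strictly block lower triangular. The matrix $K$ is Hermitian, and the block $L_{jk}$ vanishes unless $\{j,k\}$ is an edge of $G$.

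\begin{prp}\label{prp:steps}
Let $x_0=x$, $d_j=\alpha_jQ_jx_{j-1}$ and $x_j=x_{j-1}-d_j$. Then
\begin{equation}\label{eq:steps}
x-Tx=Vd,\qquad V^*(x+Tx)=(E+iK)d.
\end{equation}
\end{prp}
\begin{pf}
The first identity holds since $Tx=x_m$. From $d_j/\alpha_j=Q_jx-\sum_{k<j}Q_jd_k$ we get $2V^*x=(I+E-2L)d$. Subtracting $V^*(x-Tx)=Ad$ gives the second.
\end{pf}

For a number $\Delta\ge0$ that depends only on $G$, we use the parameters
\begin{equation}\label{eq:par}
\alpha=1,\qquad\alpha_1=\dots=\alpha_m=\frac2{1+\sqrt{\lambda\Lambda}+\Lambda\Delta}.
\end{equation}
For two lines and $\Delta=0$, these are the optimal parameters of~\cite{FG17}.

\begin{thm}\label{thm:upper}
Let the subspaces be $G$-coupled with condition number $\kappa$, and choose $\Delta$ in one of the following ways:
\begin{enumerate}
\item[(a)] $\Delta=240\,\Gamma\log^3(4m)$, for any $G$;
\item[(b)] $\Delta=320\,\Gamma\log^2(4m)$, if $\Gamma\log^2(4m)\le1/600$;
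\item[(c)] $\Delta=14\,\eta^2$, if $\eta\le1/3$.
\end{enumerate}
Then GAP with the parameters~\eqref{eq:par} satisfies
\[
\norm{S^k}\le(1+\sqrt2)\left(1-\frac1{16(\sqrt\kappa+\Delta\kappa)}\right)^k\qquad\text{for all }k\ge0.
\]
\end{thm}
This is proved in Appendix~\ref{app:upper}. The next result shows that little can be gained by tuning all $m+1$ parameters separately.

\begin{thm}\label{thm:lower}
Let $G$ have at least one edge and let $\kappa\ge1$. Then $N_G(\kappa)\ge\sqrt\kappa/4$. If $\Gamma\sqrt\kappa\ge1040$, then also $N_G(\kappa)\ge\Gamma\kappa/27$. Under the restriction $\alpha\le1$, both bounds are attained or exceeded by $m$ hyperplanes in $\R^m$.
\end{thm}
This is proved in Appendix~\ref{app:lower}. The two theorems give our main result.

\begin{thm}\label{thm:law}
For every graph $G$ on $\{1,\dots,m\}$ with at least one edge, and every $\kappa\ge1$,
\[
\frac{\sqrt\kappa+\Gamma\kappa}{4200}\le N_G(\kappa)\le16\left(\sqrt\kappa+240\,\Gamma\kappa\log^3(4m)\right).
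\]
\end{thm}
\begin{pf}
The upper bound follows from Theorem~\ref{thm:upper}(a). If $\Gamma\sqrt\kappa<1040$, then $\sqrt\kappa+\Gamma\kappa\le1041\sqrt\kappa\le4164N_G(\kappa)$. Otherwise $\sqrt\kappa+\Gamma\kappa\le31N_G(\kappa)$.
\end{pf}

We have not tried to optimize the constants. For small $\eta$, however, the leading constant of the two-subspace rate can be recovered.

\begin{thm}\label{thm:young}
Let the subspaces be $G$-coupled with $\eta\le1/3$, and let their normal spaces be linearly independent. Suppose that $\lambda=1-\cos\theta$ with $0<\theta\le\pi/4$. Then GAP with $\alpha=1$ and all $\alpha_j=2/(1+\sin\theta)$ satisfies
\[
\gamma(S)\le\frac{1-\sin\theta}{1+\sin\theta}\left(1+C\eta\sqrt\theta\right)
\]
for an absolute constant $C$.
\end{thm}
This is proved in Appendix~\ref{app:young}.

\begin{rem}
If $\theta\to0$ and $\eta^2=o(\theta)$, Theorem~\ref{thm:young} gives $1-\gamma(S)\ge(2-o(1))\theta$, as for two subspaces. This threshold has the right order. An odd cycle with imbalance one has $\Gamma=\eta^2$, and for $\theta=o(\eta^2)$ the example in Appendix~\ref{app:lower} has $1-\gamma(S)\le o(\theta)$ for all parameters.
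\end{rem}

\begin{rem}
Let $M=Z^TZ$ be positive definite with block diagonal $D$, and let $\uset_j^\perp$ be the range of the $j$th block column of $Z$. If $e$ is the error in block SOR for $M$, then one sweep maps $Ze$ to $TZe$. Here $G$ is the block sparsity graph of $M$, and $\kappa$ is the ratio of the extreme eigenvalues of $D^{-1}M$. By the last statement of Theorem~\ref{thm:lower}, the bounds~\eqref{eq:law} hold for block SOR and also for point SOR on real symmetric positive definite matrices.
\end{rem}

\section{Comparison of different orders}

Let $N_G^*(\kappa)$ be the minimum of $N_G(\kappa)$ over all numberings of the vertices. Good numberings come from circular colorings, whose relation to cycle imbalance is known from~\cite{GTZ}. For real $r\ge2$, a \emph{circular $r$-coloring} assigns numbers $c_j\in[0,r)$ to the vertices so that $1\le|c_j-c_k|\le r-1$ on every edge. The \emph{odd girth} of a graph is the length of its shortest odd cycle.

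\begin{fact}\label{fct:zhu}
{\normalfont\cite{Zhu}} For every integer $k\ge1$, a planar graph with odd girth at least $8k-3$ has a circular $(2+1/k)$-coloring. (The case $k=1$ is Gr\"otzsch's theorem.)
\end{fact}

\begin{cor}\label{cor:order}
Let $G$ have at least one edge.
\begin{enumerate}
\item[(i)] If $G$ has a circular $r$-coloring with $r\le3$, then numbering the vertices by increasing color gives $\eta\le1-2/r$ and
\[
N_G(\kappa)\le16\left(\sqrt\kappa+14(1-2/r)^2\kappa\right).
\]
\item[(ii)] If $G$ has finite odd girth $g$, then $N^*_G(\kappa)\ge(\sqrt\kappa+\kappa/g^2)/4200$.
\item[(iii)] If $G$ is planar with finite odd girth $g\ge5$, then $N_G^*(\kappa)$ is within absolute constant factors of $\sqrt\kappa+\kappa/g^2$.
\end{enumerate}
\end{cor}
\begin{pf}
(i) The numbers $h_j=2c_j/r$ satisfy~\eqref{eq:potential} with $\eta'=1-2/r$. Summing around a cycle gives $\eta\le\eta'\le1/3$, and Theorem~\ref{thm:upper}(c) applies.

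(ii) An odd cycle has odd imbalance, so $\Gamma\ge1/g^2$ for every numbering.

(iii) Use Fact~\ref{fct:zhu} with $k=\lfloor(g+3)/8\rfloor$. Then $1-2/r=1/(2k+1)\le4/g$, and the claim follows from (i) and (ii).
\end{pf}

\section{Adaptive relaxation parameters}

The adaptive scheme of~\cite{FG17} changes the relaxation within $[1,2]$ while the algorithm runs. We now show that no scheme of this kind avoids the linear growth in $\kappa$ when $\Gamma>0$. The dependence on $\Gamma$ that we obtain is weaker than for constant parameters.

\begin{thm}\label{thm:adaptive}
Let $\Gamma>0$ and $\kappa\ge6$. There are $G$-coupled hyperplanes with condition number at most $\kappa$, and a unit vector $x^0$, with the following property. If $\alpha=1$ and each projection uses an arbitrary relaxation in $[1,2]$, which may differ between sweeps, then after $k$ sweeps
\[
\norm{x^k}\ge1-\sqrt{\frac{3k}{\Gamma^2\kappa}}.
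\]
In particular, halving the error takes at least $\Gamma^2\kappa/12$ sweeps.
\end{thm}
This is proved in Appendix~\ref{app:adaptive}.

\section{Examples}

\paragraph{Periodic grids.}
Let $G$ be the nearest-neighbor graph on $(\mathbb Z/p\mathbb Z)^d$ with odd $p\ge3$. It has no consistent ordering.

In the lexicographic order, a cycle with winding numbers $w_1,\dots,w_d$ has $\tau=(p-2)\sum_iw_i$ and $\ell\ge p\sum_i|w_i|$. Hence $\Gamma=(p-2)/p^2$, and $N_G(\kappa)$ is of order $\sqrt\kappa+\kappa/p$, up to the logarithmic factor.

The sum of the coordinates modulo $r=2p/(p-1)$ is a circular $r$-coloring with $1-2/r=1/p$. By Corollary~\ref{cor:order}, the resulting order gives $\sqrt\kappa+\kappa/p^2$, which is the best possible up to absolute constants. Reordering thus extends the square-root regime from $\kappa\approx p^2$ to $\kappa\approx p^4$, without any sign condition on the entries.

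\paragraph{Meshes on the projective plane.}
Let $G$ be a non-bipartite quadrangulation of the projective plane, with every face bounded by a $4$-cycle. The following argument is in the spirit of~\cite{Youngs}. If all faces had imbalance zero, then $\tau$ would define a homomorphism from the first homology group $\mathbb Z/2\mathbb Z$ to $\mathbb Z$. It would therefore vanish, which is impossible on an odd cycle. Hence some face has $|\tau|=2$, and $\Gamma=1/8$ for every numbering. So $N_G^*(\kappa)$ is at least an absolute constant times $\kappa$, however large the odd girth is. Planarity can therefore not be dropped from Corollary~\ref{cor:order}(iii).

\section{Conclusions}

For any coupling graph and sweep order, we determined the worst-case rate of optimally tuned GAP on subspaces, up to a polylogarithmic factor in the number of subspaces. One cycle statistic governs the transition from Young's square-root regime to linear growth in the condition number.

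We have not determined the exact power of the logarithm. We also do not know whether $\Gamma^2$ can be replaced by $\Gamma$ in Theorem~\ref{thm:adaptive}, or how much can be gained from sweeps with repeated visits.

\appendix
\section{Appendix}

\subsection{Lemmas}

Define
\[
B(t)=e^{it}L+e^{-it}L^*=\cos t\,(I-A)+\sin t\,K.
\]
For real $t$, let $\beta(t)$ be the largest eigenvalue of $B(t)$, and let $\nu=\max_t\beta(t)$. Then $\beta$ is continuous and $2\pi$-periodic, and $\beta(0)\le1$. Since $B(t+\pi)=-B(t)$, we have $\norm{B(t)}\le\nu$. Put $H=\log(4m)$. The lemmas are trivial when $\nu=0$, so in their proofs we take $\nu>0$. Then $m\ge2$ and $H>2$. Balls are taken in the graph distance of $G$.

\begin{lem}\label{lem:nu}
$\nu\le\Lambda\lceil\log_2m\rceil\le\frac32\Lambda H$.
\end{lem}
\begin{pf}
This is the triangular truncation bound of~\cite{Oswald}. Repeated halving of the index set writes $L$ as a sum of $\lceil\log_2m\rceil$ matrices. Each is a direct sum of off-diagonal submatrices of $\frac\Lambda2I-A$, and so has norm at most $\Lambda/2$. Finally, $\nu\le2\norm L$.
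\end{pf}

\begin{lem}\label{lem:local}
For every real $t$ and integer $R\ge0$, there is a unit vector $y$, supported on a ball of radius $R$, with
\[
\ip y{B(t)y}\ge\beta(t)-\frac{\nu H^2}{(2R+1)^2}.
\]
For $R=m$, the last term can be omitted.
\end{lem}
\begin{pf}
Let $f$ be a unit eigenvector for $\beta(t)$, and choose a block $v$ with $\norm{f_v}^2\ge1/m$. Let $\xi$ equal $f_v/\norm{f_v}$ in block $v$ and zero elsewhere, so that $|\ip\xi f|^2\ge1/m$. Let $b$ be the maximum of $\ip y{B(t)y}$ over unit vectors supported on the ball of radius $R$ around $v$. Taking $y=\xi$ shows that $b\ge0$. If $R=m$, the ball is a connected component, and $b=\beta(t)$.

In general, let $M=(2B(t)+(\nu-b)I)/(\nu+b)$. Its eigenvalues are at least $-1$, and the largest has the form $\cosh u$ with $u\ge0$. The Chebyshev polynomial $\mathsf T$ of degree $2R+1$ satisfies $1-\mathsf T(x)=(1-x)p(x)^2$, where $p$ is the polynomial of degree $R$ given by
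\[
p(\cos\psi)=\frac{\sin((2R+1)\psi/2)}{\sin(\psi/2)}.
\]
The vector $p(M)\xi$ is supported on the ball, where the quadratic form of $I-M$ is nonnegative. Hence $\ip\xi{\mathsf T(M)\xi}\le1$. Since $I+\mathsf T(M)\succeq0$,
\[
\frac{1+\cosh((2R+1)u)}m\le\ip\xi{(I+\mathsf T(M))\xi}\le2.
\]
This gives $u\le H/(2R+1)$. We have both $\beta(t)-b=\frac12(\nu+b)(\cosh u-1)$ and $\beta(t)-b\le\nu$. Therefore $\beta(t)-b\le\nu\min\{\cosh u-1,1\}\le\nu u^2$.
\end{pf}

\begin{lem}\label{lem:ball}
On a ball of integer radius $R\ge0$, the inequalities~\eqref{eq:potential} have a solution with $\eta'=16\Gamma R$.
\end{lem}
\begin{pf}
A ball of radius zero has no edges, so let $R\ge1$. Consider a closed walk of length $\ell$ in the ball. If $\ell\le2R$, then $|\tau|\le\Gamma\ell^2\le2\Gamma R\ell$. Otherwise, cut the walk into at most $\ell/R$ pieces of length at most $2R$, and join each cut point to the center by a shortest path. This produces closed walks of length at most $4R$. Their imbalances add up to $\tau$, since each joining path is used once in each direction. Hence $|\tau|\le(\ell/R)\Gamma(4R)^2=16\Gamma R\ell$, and Fact~\ref{fct:potential} applies.
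\end{pf}

\begin{lem}\label{lem:F}
Let the unit vector $y$ be supported on a vertex set on which $h$ satisfies~\eqref{eq:potential}. Extend $h$ by zero, and let $D_s=\operatorname{diag}(e^{ish_j})$. For real $t_0$, the entire function
\[
F(s)=\ip y{D_s^{-1}B(t_0+s)D_sy}
\]
is real for real $s$, where it satisfies $F(s)\le\beta(t_0+s)$ and $|F^{(k)}(s)|\le\nu\eta'^k$ for all $k\ge0$.
\end{lem}
\begin{pf}
For real $s$, the matrix $D_s$ is unitary. Thus $F(s)$ is real, $F(s)\le\beta(t_0+s)$ and $|F(s)|\le\nu$. Moreover,
\[
F(s)=\sum_{j,k}\ip{y_j}{B(t_0)_{jk}y_k}\,e^{is(\sgn(j-k)-h_j+h_k)},
\]
and every nonzero term has its frequency in $[-\eta',\eta']$. Apply Fact~\ref{fct:bernstein} repeatedly.
\end{pf}

\begin{lem}\label{lem:dyadic}
Suppose that a function $\omega\ge0$ satisfies
\begin{equation}\label{eq:mid}
2\beta(t_0)\le\beta(t_0-t)+\beta(t_0+t)+2\nu t\,\omega(t)
\end{equation}
for all real $t_0$ and all $t>0$. Let $t_j=2\pi2^{-j}$. Then $\beta(t)\le1+\nu|t|\sum_{j\ge1}\omega(t_j)$ for all real $t$.
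\end{lem}
\begin{pf}
Fix $a\in\R$ and let $q(t)=(\beta(a+t)-\beta(a))/t$. By~\eqref{eq:mid} with $t_0=a+t$, we have $q(t)\le q(2t)+\nu\omega(t)$. Periodicity gives $q(2\pi)=0$. Hence $q(t_k)\le\nu\sum_j\omega(t_j)$ for every $k$ and every $a$. Adding increments proves the claim at all positive multiples of $t_k$, and continuity extends it to $t\ge0$. The same argument applies to $t\mapsto\beta(-t)$.
\end{pf}

\begin{lem}\label{lem:lip}
The bound $\beta(t)\le1+J|t|$ holds for all real $t$, both with $J=80\nu\Gamma H^2$ and with $J=\pi\nu\eta^2$. If $\eta\le1/3$, then also
\begin{equation}\label{eq:nueta}
\nu\le\frac{\beta(0)}{1-\pi^2\eta^2/2}.
\end{equation}
\end{lem}
\begin{pf}
Take $y$ from Lemma~\ref{lem:local} at $t_0$, and $h$ from Lemma~\ref{lem:ball}. Lemma~\ref{lem:F} gives $2F(0)\le F(-t)+F(t)+\nu\eta'^2t^2$, and therefore
\[
2\beta(t_0)\le\beta(t_0-t)+\beta(t_0+t)+\nu\left(256\,\Gamma^2R^2t^2+\frac{2H^2}{(2R+1)^2}\right).
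\]
For $R=m$, the last term is absent. Since $\Gamma\le1/8$, the bracket is then at most $32\Gamma m^2t^2$. If $\Gamma>0$, we can also take $R=\lfloor\varrho\rfloor$ with $\varrho^2=H/(8\Gamma t)$. Then $2R+1\ge\varrho$, and the bracket is at most $48\Gamma Ht$. Thus~\eqref{eq:mid} holds with
\[
\omega(t)=\Gamma\min\{24H,\,16m^2t\}.
\]
At most $\log_2(2\pi m^2)\le3H$ indices have $t_j>m^{-2}$, and the other $t_j$ sum to at most $2m^{-2}$. Hence $\sum_j\omega(t_j)\le72\Gamma H^2+32\Gamma\le80\Gamma H^2$. Lemma~\ref{lem:dyadic} gives the first value of $J$.

Next, apply Fact~\ref{fct:potential} to all of $G$ with $\eta'=\eta$, and let $y$ be a unit eigenvector for $\beta(t_0)$. Now~\eqref{eq:mid} holds with $\omega(t)=\eta^2t/2$, and $\sum_j\omega(t_j)=\pi\eta^2$. This gives the second value.

Finally, make the last construction at a point $t_0\in[-\pi,\pi]$ with $\beta(t_0)=\nu$. Then $F$ has its maximum at zero, so $F'(0)=0$ and $\beta(0)\ge F(-t_0)\ge\nu(1-\pi^2\eta^2/2)$.
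\end{pf}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first check that $\beta(t)\le1+J|t|$ holds with $2J\le\Lambda\Delta$. In case (a), this follows from Lemmas~\ref{lem:nu} and~\ref{lem:lip}. In case (b), Lemma~\ref{lem:lip} gives $\nu\le1+80\pi\nu\Gamma H^2\le1+\nu/2$, so $\nu\le2$. In case (c), \eqref{eq:nueta} gives $\nu\le2.22$, so $2\pi\nu\eta^2\le14\eta^2$. In the last two cases we then use $\Lambda\ge1$.

Let $\epsilon=\sqrt{\lambda\Lambda}+\Lambda\Delta$, so that $E=\epsilon I$ and $S=T$. For a unit vector $d$, put $a=\norm{Vd}^2$. The bounds on $\beta(t)$ and $\beta(-t)$ give, for $0<t\le\pi/2$,
\[
|\ip d{Kd}|\le\frac{Jt}{\sin t}+\tan\frac t2+a\cot t.
\]
Choose $\tan(t/2)=\min\{1,\sqrt a\}$, or let $t\to0$ if $a=0$. The right-hand side is then at most $2J+2\sqrt a$. By homogeneity,
\begin{equation}\label{eq:parabola}
|\ip d{Kd}|\le\epsilon\norm d^2+2\norm d\norm{Vd}\qquad\text{for all }d.
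\end{equation}
In particular, $\pm K\preceq2\epsilon I+A/\epsilon$.

Given $x$, let $u=x-Tx=Vd$ as in Proposition~\ref{prp:steps}. Then
\[
\ip u{x+Tx}=\epsilon\norm d^2+i\ip d{Kd}.
\]
If $u=0$, then $d=0$, so $V^*x=0$ and $x=0$. Hence $X=(I+T)(I-T)^{-1}$ exists. Its numerical range consists of the points $z=p+iq$ with $p=\epsilon\norm d^2$ and $q=\ip d{Kd}$ that arise for $\norm u=1$.

To bound $p$, write $d=d'+d''$ with $d'\in\ker V$ and $d''\perp\ker V$. Then $\norm{d''}^2\le1/\lambda$. By~\eqref{eq:steps}, $\ip{d'}{(\epsilon I+iK)d}=0$. Taking real parts and using $\pm K\preceq2\epsilon I+A/\epsilon$, we obtain
\[
\epsilon^2\norm{d'}^4\le|\ip{d'}{Kd''}|^2\le2\epsilon\norm{d'}^2\left(2\epsilon\norm{d''}^2+1/\epsilon\right).
\]
Thus $\norm d^2\le5/\lambda+2/\epsilon^2\le7/\lambda$. Since also $\norm d^2\ge1/\Lambda$, we have $\epsilon/\Lambda\le p\le7\epsilon/\lambda$.

By~\eqref{eq:parabola}, $q^2\le2p^2+8p/\epsilon$. Using $\epsilon^2\ge\lambda\Lambda$ and $\Lambda\ge\max\{1,\lambda\}$, we get
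\[
\frac{|1+z|^2}p\le\frac1p+2+3p+\frac8\epsilon\le\frac{32\epsilon}\lambda.
\]
The function $f(z)=(z-1)/(z+1)$ satisfies $1-|f(z)|^2=4p/|1+z|^2$. Hence $|f|\le1-\lambda/(16\epsilon)$ on the numerical range of $X$. Since $T=f(X)$ and $\epsilon/\lambda=\sqrt\kappa+\Delta\kappa$, Fact~\ref{fct:cp} applied to $f^k$ proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct hyperplanes for the vertices of one edge or one cycle. Every other vertex receives a new coordinate as its normal, which only adds the eigenvalue $1$ to $\sum_jQ_j$.

We may assume that
\begin{equation}\label{eq:aa}
\alpha\alpha_j\le2\quad\text{for all }j.
\end{equation}
This is automatic if $\alpha\le1$. To cover $\alpha>1$, we add one more new coordinate to each normal space. As in~\cite{FG17}, the operator $S$ then has the eigenvalues $1-\alpha\alpha_j$, so $\gamma(S)<1$ forces~\eqref{eq:aa}.

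\paragraph{An edge.}
On an edge $\{j,k\}$, take two unit normals in $\R^2$ with inner product $c=(\kappa-1)/(\kappa+1)$. The condition number is $\kappa$. On this plane,
\[
\det(I-S)=\alpha^2\alpha_j\alpha_k(1-c^2)\le16/\kappa.
\]
Some eigenvalue of $S$ is therefore within $4/\sqrt\kappa$ of $1$, which proves the first bound.

\paragraph{A cycle.}
Let $\Gamma>0$ and $\kappa\ge6$. Let $v_0,\dots,v_\ell=v_0$ be a simple cycle with $|\tau|=\Gamma\ell^2$, and note that $\ell\le1/\Gamma$. Put
\[
\sigma_r=\sgn(v_{r+1}-v_r),\qquad\lambda=\frac3\kappa,\qquad\phi=\frac\pi\ell,\qquad b=\frac{1-\lambda}{2\cos\phi}\in\left[\tfrac14,1\right].
\]
Index $y\in\R^\ell$ by position on the cycle, with the convention $y_{r+\ell}=-y_r$, and define
\[
(Ay)_r=y_r-b(y_{r-1}+y_{r+1}),\qquad(\nabla y)_r=y_{r+1}-y_r.
\]
The eigenvectors of $A$ are $(\ell^{-1/2}e^{ik\phi r})_r$ for odd $k\in(-\ell,\ell]$, with eigenvalues $a_k=1-2b\cos k\phi\in[\lambda,3]$. We take the columns of $V=A^{1/2}$ as unit normals. The resulting hyperplanes are $G$-coupled, with condition number at most $\kappa$. By Proposition~\ref{prp:steps},
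\begin{equation}\label{eq:cayley}
T=(X+I)^{-1}(X-I),\qquad X=A^{-1/2}(E+iK)A^{-1/2}.
\end{equation}
Here $E\succeq0$ and $iK$ is real and skew-symmetric, so the eigenvalues of $X$ have nonnegative real part. For real vectors,
\begin{equation}\label{eq:skew}
\ip y{iKy'}=b\sum_{r=0}^{\ell-1}\sigma_r(y_ry'_{r+1}-y_{r+1}y'_r),
\end{equation}
and hence $|\ip y{iKy'}|\le\norm y\norm{\nabla y'}+\norm{\nabla y}\norm{y'}$. Let $\bar e$ be the mean of the $\ell$ diagonal entries of $E$. We call the eigenspace of $a_{\pm1}=\lambda$ the \emph{slow} space, and its orthogonal complement the \emph{fast} space.

\paragraph{The slow block.}
The slow space has the orthonormal basis $\sqrt{2/\ell}\,(\cos r\phi)_r$ and $\sqrt{2/\ell}\,(\sin r\phi)_r$. In this basis, by~\eqref{eq:skew}, the compression of $\lambda X$ is
\begin{equation}\label{eq:slow}
M=E_0+\begin{pmatrix}0&s\\-s&0\end{pmatrix},\qquad s=(1-\lambda)\frac\tau\ell\tan\phi,\qquad|s|\ge\Gamma,
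\end{equation}
where $E_0\succeq0$ has trace $2\bar e$. Since $\operatorname{tr}M=2\bar e$ and $\det M\ge s^2$, the spectral radius $\rho$ of $M$ satisfies $\rho\ge\max\{\bar e,|s|\}$. Consequently $\norm M\le3\rho$.

\paragraph{The other blocks.}
For $|k|\ge3$ we have $|\sin(k\phi/2)|\ge\sin(3\phi/2)\ge2\sin(\phi/2)$, so
\[
a_k\ge4b\left(\sin^2\frac{k\phi}2-\sin^2\frac\phi2\right)\ge\frac34\sin^2\frac{k\phi}2\ge\frac{3k^2}{4\ell^2}.
\]
The matrix $\nabla^*\nabla$ has the same eigenvectors as $A$, with eigenvalues $4\sin^2(k\phi/2)$. A vector with $\ip y{Ay}=1$ therefore satisfies
\begin{align*}
\norm y&\le2\ell/\sqrt{27},&\norm{\nabla y}&\le4/\sqrt3&&\text{if it is fast},\\
\norm y&=\lambda^{-1/2},&\norm{\nabla y}&\le\phi\lambda^{-1/2}&&\text{if it is slow}.
\end{align*}
The positive semidefinite matrix $A^{-1/2}EA^{-1/2}$ has trace $2\bar e/\lambda$ on the slow space, and trace $\bar e\sum_{|k|\ge3}a_k^{-1}\le\bar e\ell^2$ on the fast space. Together with~\eqref{eq:skew}, these bounds show that the two mixed blocks of $X$ have norm at most $(4+2\bar e\ell)\lambda^{-1/2}$. They also show that the fast block has norm at most $2\ell+\bar e\ell^2$.

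Now assume $\Gamma\sqrt\kappa\ge1040$, so that $\delta=\sqrt\lambda/\Gamma\le1/600$. Using $\ell\le1/\Gamma$, we get
\[
\norm{\lambda X-M\oplus0}\le\delta(4\Gamma+2\bar e)+\delta^2(2\Gamma+\bar e)\le9\delta\rho<\rho/64.
\]

\paragraph{An eigenvalue close to one.}
One of the circles $|z|=\rho/4$ and $|z|=3\rho/4$ has distance at least $\rho/4$ from both eigenvalues of $M$. Since $M$ is a $2\times2$ matrix, on that circle
\[
\norm{(zI-M)^{-1}}=\frac{\norm{zI-M}}{|\det(zI-M)|}\le\frac{64}\rho.
\]
The same bound holds for the resolvent of $M\oplus0$. No eigenvalue can therefore cross the circle as we move linearly from $M\oplus0$ to $\lambda X$. Hence $X$ has an eigenvalue $z$ with $|z|\ge\rho/(4\lambda)$.

By~\eqref{eq:cayley}, $S$ has the eigenvalue $1-2\alpha/(1+z)$. Averaging the inequalities $\alpha\le2/\alpha_j$ over the cycle gives $\alpha\le1+\bar e$. Since $|1+z|\ge|z|$ and $\Gamma\le1/8$,
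\[
1-\gamma(S)\le\frac{8\lambda(1+\bar e)}{\max\{\bar e,\Gamma\}}\le\frac{9\lambda}\Gamma=\frac{27}{\Gamma\kappa}.
\]
This proves the second bound.

\subsection{Proof of Theorem~\ref{thm:young}}\label{app:young}

In this proof, $\lesssim$ and $O(\cdot)$ hide absolute constants. Since the normal spaces are independent, $A$ is nonsingular and $\beta(0)=\cos\theta$. Define $v_0$ by $\tanh v_0=\sin\theta$. Then
\[
\cosh v_0=\frac1{\cos\theta},\qquad e^{-2v_0}=\frac{1-\sin\theta}{1+\sin\theta},\qquad v_0\le\min\{1,2\theta\}.
\]
As $T$ is nonexpansive, a nonzero eigenvalue can be written $e^{2it}$ with $t=a+iv$, $|a|\le\pi/2$ and $v\ge0$. Let $w=v_0-v$. It suffices to show that $w\lesssim\eta\sqrt{v_0}$, so we assume $w>0$.

Let $d\ne0$ be the steps of an eigenvector. By~\eqref{eq:steps},
\[
(1+e^{2it})Ad=(1-e^{2it})(\sin\theta\,I+iK)d,
\]
which rearranges to $B(t)d=\cos\theta\cos(t-iv_0)\,d$. Take $h$ from Fact~\ref{fct:potential} with $\eta'=\eta$, and let $y$ be the normalization of $D_t^{-1}d$. Let $F$ be the function in Lemma~\ref{lem:F} with $t_0=0$, and put $\Phi=F/\cos\theta$. Then $\Phi(t)=\cos(a-iw)$.

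By~\eqref{eq:nueta}, $\mu=\nu/\cos\theta\le1+11\eta^2$. On the real line, $|\Phi^{(k)}|\le\mu\eta^k$ for all $k$. Taylor expansion at $a$ therefore gives
\begin{equation}\label{eq:taylor}
\cos a\cosh w+i\sin a\sinh w=\Phi(a)+iv\Phi'(a)+O(\eta^2v_0^2).
\end{equation}
The function $\mu-\Phi$ is nonnegative on $\R$, and its second derivative is bounded by $\mu\eta^2$. Hence
\[
\Phi'^2\le2\mu\eta^2(\mu-\Phi)\quad\text{on }\R.
\]
In particular, $|\Phi'|\lesssim\eta^2$ wherever $\Phi\ge1$. Since $\Phi(0)\le1$, it follows that $\Phi(a)\le1+O(\eta^2|a|)$. The real part of~\eqref{eq:taylor} gives $\mu-\Phi(a)\lesssim\eta^2+a^2$, and so $|\Phi'(a)|\lesssim\eta^2+\eta|a|$.

Let $\delta=\eta\sqrt{v_0}/w$. We insert these bounds into the real and imaginary parts of~\eqref{eq:taylor} and use $w\le v_0\le1$:
\begin{align*}
w^2&\lesssim a^2+\eta^2|a|+\eta^2v_0^2\le a^2+\delta^2w|a|+\delta^2w^2,\\
|a|w&\lesssim\eta^2v_0+\eta v_0|a|\le\delta^2w^2+\delta w|a|.
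\end{align*}
If $\delta$ were below a small enough absolute constant, the second line would give $|a|\lesssim\delta^2w$. The first line would then give $w^2\lesssim\delta^2w^2$, a contradiction. Hence $\delta\gtrsim1$, which is the required bound on $w$.

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

We use the cycle example of Appendix~\ref{app:lower}, with $\lambda=3/\kappa$. Let $T_0$ be the sweep of reflections, for which $E=0$. The matrix $X$ in~\eqref{eq:cayley} is then real and skew-symmetric, and $\norm X\ge\Gamma/\lambda$ by~\eqref{eq:slow}. The orthogonal matrix $T_0$ thus has a real invariant plane on which $\norm{w-T_0w}\le(2\lambda/\Gamma)\norm w$.

Let $x^0$ be a unit vector in this plane, and let $w$ follow the reflections from $x^0$. Then $\norm w=1$ throughout. In each sweep, the steps $d_j=2Q_jw_{j-1}$ satisfy
\[
\sum_j\norm{Q_jw_{j-1}}^2=\frac{\norm d^2}4\le\frac{\norm{Vd}^2}{4\lambda}\le\frac\lambda{\Gamma^2}.
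\]
Compare a step $x^+=x-\alpha_jQ_jx$ of the method with $w^+=w-2Q_jw$, and let $e=x-w$. The component of $e$ in $\uset_j$ does not change, while
\[
Q_je^+=(\alpha_j-1)(-Q_je)+(2-\alpha_j)Q_jw.
\]
For $\alpha_j\in[1,2]$, this is a convex combination, so $\norm{e^+}^2\le\norm e^2+\norm{Q_jw}^2$. After $k$ sweeps, $\norm e^2\le k\lambda/\Gamma^2=3k/(\Gamma^2\kappa)$. The claim follows from $\norm{x^k}\ge1-\norm e$.

\end{document}
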